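# Separation by dimension and data completion via wavelets and curvelets.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volumetric data often contains pointlike, curvelike and surfacelike structures at once, and part of it is often missing. We show that two frames suffice to separate all of these. When each component is penalized by its own weighted sum of wavelet and curvelet $\ell^1$ norms, one convex program separates singularities of dimensions $0,1,\dots,d-1$ in $\mathbb R^d$ and fills in the missing data. The singularities have smooth densities on smooth manifolds, which may cross, touch or contain one another. The missing set must have polynomially small density, both overall and along each manifold at the parabolic scale. At resolution $1/\lambda$, the error is then $O(\lambda^{-n})$ for every $n$, for the completed signal and for each component above a low cutoff frequency. Holes of radius $\lambda^{-1/2-\epsilon}$ away from the points are allowed, and the exponent $1/2$ is sharp for this program. For measures with boundaries and corners we obtain a polynomial rate in the band of frequencies near $\lambda$.

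---

The analysis operator $\Phi$ of a *Parseval frame* maps a Hilbert space isometrically into $\ell^2(I)$. A signal $x$ is sparse on a *cluster* $\Lambda\subset I$ if little of the $\ell^1$ norm of $\Phi x$ lies outside $\Lambda$. Point singularities are sparse in wavelets, and edges are sparse in curvelets (Candès and Donoho, 2004). Giving each type of structure its own frame and minimizing the total $\ell^1$ norm is a successful way to separate and complete images (Elad et al., 2005).

Donoho and Kutyniok (2013) introduced their theory of geometric separation with a problem from cosmology: split a three-dimensional map of matter into points, filaments and sheets. They solved its planar analogue, separating points from curves with a relative error that tends to zero at fine scales. Kutyniok (2014) separated the two wavefront sets by thresholding, and Guo and Labate (2019) separated points from polyhedral surfaces in $\mathbb R^3$. Transforms designed for filaments have been used in practice (Woiselle et al., 2010), but we know of no recovery theorem for the original three-component problem.

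For completion, King et al. (2014) and Guo et al. (2020) showed that shearlets bridge gaps in planar singularities that are narrower than the parabolic scale. King and Murphy (2017) bounded the error of combined separation and completion in terms of a *joint concentration*. Related bounds were applied to cartoon and texture by Do et al. (2022), and extended to several components, each with its own frame, by Do (2022). These applications are planar, and the data is band-pass filtered before part of it is removed.

This note solves the combined problem for smooth singularities of all dimensions in $\mathbb R^d$, with no band-pass filtering of the data. The main step is to give up the pairing of one frame with one structure. Every component is measured in both wavelets and curvelets, and the *ratio* of the two norms detects its dimension. Sums of norms are familiar as penalties for a single signal with several structures (Oymak et al., 2015). Here different sums of the same two norms compete for the data.

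We first fix the frames. Let $\chi$ be smooth on $\mathbb R^d$, with $0\le\chi\le1$, $\chi=1$ on $B(0,1)$ and $\chi=0$ outside $B(0,2)$. Let $w$ be smooth, real, radial and supported in $\{1/4\le|\xi|\le4\}$, with $\sum_{j\in\mathbb Z}w(4^{-j}\xi)^2=1$ for $\xi\ne0$. For $j\geq 0$, let $\Theta_j$ be a maximal $2^{-j}$-separated subset of the unit sphere. Normalize the functions $\chi(2^j(\xi/|\xi|-\theta))$, $\theta\in\Theta_j$, by their pointwise $\ell^2$ sum to obtain $v_{j,\theta}$ with $\sum_\theta v_{j,\theta}^2=1$. Let $\Delta_j$ and $\Delta_{j,\theta}$ be the Fourier multipliers with symbols $w(4^{-j}\xi)$ and $w(4^{-j}\xi)v_{j,\theta}(\xi)$, where $\hat x(\xi)=\int x(z)e^{-iz\cdot\xi}dz$.

We write $\nu$ for either $j$ or $(j,\theta)$. Put $A_j=4^jI$, and let $A_{j,\theta}$ multiply $\theta$ by $4^j$ and $\theta^\perp$ by $2^j$. A convolution operator, or its kernel $K$, is *$\nu$-localized* if
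$$|K(z)|\le C_n\det A_\nu\,(1+|A_\nu z|)^{-n}\quad\text{for every }n,$$
with constants independent of $\nu$. After the substitution $\xi=A_\nu\zeta$, the symbols of the $\Delta_\nu$ are supported in $B(0,9)$ and have uniformly bounded derivatives (see Stein, 1993, Chapter IX, §4). Thus $\Delta_\nu$ is $\nu$-localized. Replacing $w$ by an annular cutoff equal to $1$ on its support gives $\nu$-localized operators $T_\nu$, and
$$\Delta_\nu=T_\nu\Delta_j,\qquad \Delta_j=\sum_\theta T_{j,\theta}\Delta_{j,\theta},\qquad \Delta_j^2=\sum_\theta\Delta_{j,\theta}^2.\tag{1}$$

Let $\Gamma_\nu=\frac14A_\nu^{-1}\mathbb Z^d$ and $V_\nu=4^{-d}/\det A_\nu$. Apart from a low-pass family, the numbers $V_\nu^{1/2}\Delta_\nu x(y)$, $y\in\Gamma_\nu$, are the coefficients of $x$ in a wavelet Parseval frame ($\nu=j$) and a curvelet Parseval frame ($\nu=(j,\theta)$). We normalize their $\ell^1$ norms at scale $j$ as
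$$\mathcal W_j(x)=V_j\sum_{y\in\Gamma_j}|\Delta_jx(y)|,\qquad \mathcal C_j(x)=2^{-j(d-1)}\sum_{\theta\in\Theta_j}V_{j,\theta}\sum_{y\in\Gamma_{j,\theta}}|\Delta_{j,\theta}x(y)|.$$
The lattices oversample, so the Plancherel–Pólya inequalities and (1) give, for $x\in L^1$,
$$\mathcal W_j(x)\asymp\|\Delta_jx\|_1,\qquad \mathcal C_j(x)\asymp2^{-j(d-1)}\sum_\theta\|\Delta_{j,\theta}x\|_1\lesssim\mathcal W_j(x).\tag{2}$$

Next we fix the signals. A *$k$-patch* $U$ is a relatively compact open subset of a $C^\infty$ embedded $k$-dimensional submanifold of $\mathbb R^d$, and $\mu_U$ is its surface measure. Closed submanifolds are patches, and a $0$-patch is a finite set. Given finitely many $k$-patches, a *$k$-dimensional structure* on them is a distribution which, for every $n$, can be written as a finite sum of terms $P(a\mu_U)$ plus a remainder $\psi\in L^1$ with $\|\Delta_j\psi\|_1=O(4^{-nj})$. Here $U$ is one of the patches, $a\in C_c^\infty(U)$, and $P$ is a Fourier multiplier whose symbol satisfies $|\partial^\alpha P(\xi)|\le C_\alpha(1+|\xi|)^{m-|\alpha|}$ for some real $m$.

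This class contains measures with smooth compactly supported densities, their derivatives and their Bessel potentials. For $k=d-1$ it also contains the cartoon $b\mathbb 1_\Omega$, where $b$ is smooth and $\Omega$ is bounded with smooth boundary. Indeed, $(1-\nabla^2)(b\mathbb 1_\Omega)$ is another such cartoon plus terms $a\mu_{\partial\Omega}$ and $\partial_i(a\mu_{\partial\Omega})$, and this identity can be iterated.

**Theorem 1.** *Let $d\ge2$, $0<\eta<1$, and let $\varphi$ be a Schwartz function. For $0\le k\le d-1$, let $f_k$ be a $k$-dimensional structure, and let $r_k(z)$ be the distance from $z$ to the union of its patches. For $J\in\mathbb N$ put*
$$\lambda=4^J,\qquad j_0=\Big\lfloor\frac{\eta J}{9d^2}\Big\rfloor,\qquad \varphi_\lambda=\lambda^d\varphi(\lambda\,\cdot),\qquad x_k^0=\varphi_\lambda*f_k,$$
*and define the seminorms*
$$\mathcal N_k=\sum_{j\ge j_0}\mathcal N_{k,j},\qquad \mathcal N_{k,j}=4^{s_kj}\big(\mathcal W_j+2^{kj}\mathcal C_j\big),\qquad s_k=1-\frac{k}{8d}.$$
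*Let the missing set $M\subset\mathbb R^d$ be measurable and satisfy, for all $z$, all $k$ and all $t\in[\lambda^{-1},1]$,*
$$|M\cap B(z,1)|\le\lambda^{-\eta},\qquad \big|M\cap B(z,\sqrt t)\cap\{r_k\le t\}\big|\le\lambda^{-\eta}\,t^{\,d-k/2}.\tag{3}$$
*Let $x^0=x_0^0+\dots+x_{d-1}^0+e$, where $e\in L^1$ and $\mathcal N_0(e)<\infty$. Suppose $(x_0^\star,\dots,x_{d-1}^\star)$ is feasible, and within $\tau\geq0$ of the infimum, for the problem*
$$\min_{x_0,\dots,x_{d-1}\in L^1}\ \sum_k\mathcal N_k(x_k)\quad\text{s.t.}\quad\sum_kx_k=x^0\ \text{ a.e. outside }M.\tag{4}$$
*Then for all sufficiently large $J$ and every $n$,*
$$\sum_k\mathcal N_k(x_k^\star-x_k^0)+\Big\|\sum_kx_k^\star-x^0\Big\|_1\le C_n\lambda^{-n}+C\big(\tau+\mathcal N_0(e)\big).$$
*The constants are independent of $J$. Neither they nor the threshold for $J$ depend on $M$, $e$ or $\tau$.*

In Theorem 1, $\varphi_\lambda$ is the point spread function of an instrument with resolution $1/\lambda$, and $e$ is noise or model error. A Gaussian $\varphi$ gives unfiltered data, and $\hat\varphi=w$ gives band-pass data as in the earlier work. The program uses no information about the patches, and the components need not have comparable energies. For $d=3$, the points may lie on the filaments and the filaments may lie in the sheets.

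Put $\lambda_0=4^{j_0}$ and $S=I-\sum_{j\ge j_0}\Delta_j^2$. This is a low-pass filter supported in $|\xi|\le\lambda_0\le\lambda^{\eta/(9d^2)}$. Since $\|g-Sg\|_1\lesssim\mathcal N_k(g)$, every component is recovered above this cutoff. Some cutoff is unavoidable, because a Schwartz function is a structure of every dimension. The sum is recovered at all frequencies. The factor $t^{d-k/2}$ in (3) is the order of the volume of a tube of thickness $t$ around a piece of a $k$-patch of diameter $\sqrt t$. So (3) asks that only a small fraction of each such tube be missing.

The weights have a simple heuristic explanation. At scale $j$, a fraction $2^{-kj}$ of all directions is normal to a small piece of a $k$-patch, so $\mathcal C_j\approx2^{-kj}\mathcal W_j$ for that piece. Assigning it to component $l$ costs about $4^{s_lj}(1+2^{(l-k)j})\mathcal W_j$, which is smallest at $l=k$. The proof must show that no other splitting of the data and no other filling of $M$ does appreciably better.

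*Proof.* Set $\gamma=1/(8d)$, $\varepsilon=\eta/(300d^4)$ and $L=\lambda^\varepsilon$. Then
$$\lambda^{-\eta}\le\lambda_0^{-9d^2},\qquad L^22^{-j_0}\to0,\qquad L^{2d+3}\lambda_0^{-\gamma}\to0\quad(J\to\infty).\tag{5}$$
We call a quantity *negligible* if it is $O(\lambda^{-n})$ for every $n$.

Let $\pi_p$ be the orthogonal projection onto the tangent space of a patch at $p$. By smoothness and compactness, points $p,q$ of the same patch satisfy
$$\|\pi_p-\pi_q\|\lesssim|p-q|,\qquad|(I-\pi_p)(q-p)|\lesssim|p-q|^2.\tag{6}$$
Also, for $t\le R$, the set $B(z,R)\cap\{r_k\le t\}$ is covered by $O((R/t)^k)$ balls of radius $t$. Its volume is therefore $O(R^kt^{d-k})$, a bound which is trivial for $t>R$. Since $\gamma\le d-k-s_k\le d-1$, summing over dyadic values of $r_k$ gives
$$\int_{B(z,R)\cap\{r_k\le t\}}r_k^{-s_k}\lesssim R^k\,t^{\,d-k-s_k}\qquad(R,t>0).\tag{7}$$

*The clusters.* Suppose $\nu$ has scale $j$ with $j_0\le j\le(1+\varepsilon)J$. Let $\Lambda_{k,\nu}$ consist of those $y\in\Gamma_\nu$ for which some patch $U$ of $f_k$ contains a point $p$ with
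$$\operatorname{dist}(p,\overline U\setminus U)>4L2^{-j},\qquad|A_\nu(y-p)|\le L,\qquad\text{and, if }\nu=(j,\theta),\quad|\pi_p\theta|\le L^22^{-j}.$$
At finer scales let $\Lambda_{k,\nu}$ be empty. Let $Q_{k,j}$ be the part of the sum $\mathcal N_{k,j}$ indexed by these clusters. Put $Q_k=\sum_jQ_{k,j}$, and let $Q_k^c$ be the remaining part of $\mathcal N_k$. For a tuple $\mathbf x=(x_k)$, write $\mathcal N(\mathbf x)=\sum_k\mathcal N_k(x_k)$, and define $Q(\mathbf x)$ and $Q^c(\mathbf x)$ in the same way.

The tuple $\mathbf x^0=(x_0^0+e,x_1^0,\dots,x_{d-1}^0)$ is feasible. Put $\delta=Q^c(\mathbf x^0)$ and define the joint concentration
$$\kappa=\sup\Big\{\frac{Q(\mathbf h)}{\mathcal N(\mathbf h)}:\ h_k\in L^1,\ \sum_kh_k=0\text{ outside }M,\ 0<\mathcal N(\mathbf h)<\infty\Big\}.$$
We use the argument of Donoho and Kutyniok (2013) and King and Murphy (2017). For $\mathbf h=\mathbf x^\star-\mathbf x^0$,
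$$Q^c(\mathbf h)\le Q^c(\mathbf x^\star)+\delta\le\mathcal N(\mathbf x^0)+\tau-Q(\mathbf x^\star)+\delta\le Q(\mathbf h)+2\delta+\tau.$$
Hence, if $\delta<\infty$ and $\kappa<1/2$,
$$\mathcal N(\mathbf x^\star-\mathbf x^0)\le\frac{2\delta+\tau}{1-2\kappa}.\tag{8}$$
It remains to estimate $\delta$ and $\kappa$.

*The components are sparse.* We show that $Q_k^c(x_k^0)$ is negligible. By (2), a remainder with $\|\Delta_j\psi\|_1=O(4^{-nj})$ and $n>d$ has $\mathcal N_k(\varphi_\lambda*\psi)\lesssim\lambda_0^{d-n}$. As $n$ is arbitrary, it suffices to treat one term $g=\varphi_\lambda*P(a\mu_U)$. We have
$$\Delta_\nu g(y)=\int K(y-p)\,a(p)\,d\mu_U(p),$$
where $\hat K$ is supported where the symbol of $\Delta_\nu$ is. For each $n$, the kernel $K$ is $4^{jm}\min(1,\lambda4^{-j})^n$ times a $\nu$-localized kernel. Thus $\mathcal N_{k,j}(g)\lesssim4^{j(m+d)}(\lambda4^{-j})^n$ for $j\ge J$, and the scales $j>(1+\varepsilon)J$ contribute a negligible amount.

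Now let $j_0\le j\le(1+\varepsilon)J$. All weights are bounded by a fixed power of $\lambda$, so it is enough to gain arbitrary powers of $L^{-1}$. We will use only that $a$ is supported in a fixed compact subset of $U$ and satisfies, in local coordinates,
$$|\partial^\alpha a|\le C_\alpha2^{j|\alpha|}.\tag{9}$$
By the decay of $K$, the pairs $(y,p)$ with $|A_\nu(y-p)|\ge L$ make a negligible contribution to $V_\nu\sum_y\int|K(y-p)a(p)|\,d\mu_U(p)$.

This leaves the points $y\notin\Lambda_{k,\nu}$ for which $|A_\nu(y-p_0)|<L$ at some $p_0\in\operatorname{supp}a$. There are $O(4^{jd})$ of them. For large $J$, the definition of the cluster forces $\nu=(j,\theta)$ and $|\pi_{p_0}\theta|>L^22^{-j}$. Put $\chi_y(p)=\chi(2^j(p-y)/L)$. Where $\chi_y\neq1$ we have $|A_\nu(y-p)|\ge L$, so the part $(1-\chi_y)a$ has already been counted. It suffices to show that the Fourier transform of $\chi_ya\mu_U$ is negligible on $\operatorname{supp}\hat K$.

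Write $U$ near $p_0$ as a graph $F(\sigma)=p_0+\sigma+O(|\sigma|^2)$ over its tangent space. On the support of $\chi_y$ we have $|\sigma|\le3L2^{-j}$. Substitute $\sigma=2^{-j}\sigma'$. For $\xi\in\operatorname{supp}\hat K$, the derivative of the phase $\xi\cdot F(2^{-j}\sigma')$ in the direction of $\pi_{p_0}\theta$ is at least
$$2^{-j}|\xi|\,(L^2-CL)\,2^{-j}\ge L.$$
Derivatives of the phase of order two or more are bounded, because $|\xi|\le4^{j+1}$. All derivatives of the amplitude are bounded, by (9). Integrating by parts $n$ times gives $O(L^{-n})$, as required. Consequently
$$\delta\le\mathcal N_0(e)+C_n\lambda^{-n}.\tag{10}$$

*The clusters are dominated by a weight.* Put $\omega_k=(r_k+\lambda^{-1})^{-s_k}$. We claim that for $g\in L^1$,
$$Q_{k,j}(g)\lesssim L^{2d+2}\int|u|\,(\omega_k+1)\qquad\text{for both }u=g\text{ and }u=\Delta_jg.\tag{11}$$
In both cases $\Delta_\nu g$ is obtained from $u$ by a $\nu$-localized operator, so
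$$V_\nu\sum_{y\in\Lambda_{k,\nu}}|\Delta_\nu g(y)|\lesssim\int|u(z)|\sum_{y\in\Lambda_{k,\nu}}(1+|A_\nu(y-z)|)^{-n}\,dz.$$
Call $\nu$ *active* at $z$ if $|A_\nu(y-z)|\le L$ for some $y\in\Lambda_{k,\nu}$. The inner sum is always $O(1)$, and it is $O(L^{d+1-n})$ when $\nu$ is not active. For large $n$, the inactive terms therefore contribute $O(\|u\|_1)$ to $Q_{k,j}(g)$. If the wavelet index $j$ is active at $z$, then $r_k(z)\le2L4^{-j}$.

To count the active curvelet indices, fix a patch $U$ and a point $q\in\overline U$ nearest to $z$. Suppose $(j,\theta)$ is active through a point $p\in U$. Then $|A_{j,\theta}(z-p)|\le2L$, so
$$|z-q|\le|z-p|\le2L2^{-j},\qquad|\theta\cdot(z-p)|\le2L4^{-j}.$$
It follows that $|p-q|\le4L2^{-j}$. Hence $q\in U$, and $z-q$ is normal to $U$ at $q$. By (6),
$$|\pi_q\theta|\lesssim L^22^{-j},\qquad|\theta\cdot(z-q)|\lesssim L^34^{-j}.$$
With larger constants, these inequalities hold throughout the spherical cap of radius $2^{-j-1}$ about $\theta$. These caps are disjoint, and each has measure $\gtrsim2^{-j(d-1)}$.

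For a unit normal $\mathbf n$ at $q$ and $b_1\le1/2$, the set $\{\theta:|\pi_q\theta|\le b_1,\ |\theta\cdot\mathbf n|\le b_2\}$ has measure $O(b_1^k\min(1,b_2))$. Indeed, it is empty if $k=d-1$ and $b_2<1/2$. In the other cases we use that the projection of spherical measure onto at most $d-1$ coordinates has bounded density on $B(0,2^{-1/2})$.

Since $|z-q|\ge r_k(z)$ and there are finitely many patches, the number of active directions at $z$ is at most a constant times
$$L^{2k+3}\,2^{j(d-1-k)}\,(1+4^jr_k(z))^{-1}.$$
Each direction has weight $4^{s_kj}2^{-j(d-1-k)}$ in $\mathcal N_{k,j}$. Using $s_k\le1$ and $4^j\le L\lambda$, we bound the total weight of all active indices by a constant times
$$L^{2d+1}\,4^{s_kj}(1+4^jr_k)^{-1}\le L^{2d+1}(4^{-j}+r_k)^{-s_k}\le L^{2d+2}\omega_k.$$
This proves (11).

*Estimates for one band.* Let $i\ge j_0$, and let $u$ be $\Delta_ig$ or $\Delta_i^2g$. By (1), $u$ is the image of $\Delta_ig$ under an $i$-localized operator. It is also a sum of images of the $\Delta_{i,\theta}g$ under $(i,\theta)$-localized operators. Note that $A_{i,\theta}^{-1}B(0,1)\subset B(0,2^{-i})$ and $2^{i(d-1)}\det A_{i,\theta}=4^{id}$. Fubini's theorem and (2) now give, for any weight $\omega\ge0$,
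$$\int|u|\,\omega\lesssim4^{id}\,\mathcal W_i(g)\sup_z\int_{B(z,4^{-i})}\omega,\qquad\int|u|\,\omega\lesssim4^{id}\,\mathcal C_i(g)\sup_z\int_{B(z,2^{-i})}\omega.\tag{12}$$
Combining these with (7) and $s_k\ge1/2$, we obtain for every $D\ge1$
$$\int_{\{r_k\le4^{-i}/D\}}|u|\,\omega_k\lesssim D^{-\gamma}\,4^{s_ki}\,\mathcal W_i(g),\tag{13}$$
$$\int_{\{r_k>D4^{-i}\}}|u|\,\omega_k\lesssim D^{-1/2}\,4^{s_ki}\,\mathcal W_i(g),\tag{14}$$
$$\int_{\{r_k\le D4^{-i}\}}|u|\,\omega_k\lesssim D^{d-1}\,4^{s_ki}2^{ki}\,\mathcal C_i(g).\tag{15}$$

The first consequence separates different dimensions:
$$\int|u|\,\omega_k\lesssim\lambda_0^{-\gamma}\,\mathcal N_{l,i}(g)\qquad(l\ne k).\tag{16}$$
If $l<k$, add (13) and (14) with $D=1$ and use $s_k\le s_l-\gamma$. If $l>k$, add (14) and (15) with $D=4^{4\gamma i(l-k)}$. Since $4d\gamma=1/2$,
$$D^{-1/2}4^{s_ki}=4^{-\gamma i(l-k)}\,4^{s_li},\qquad D^{d-1}4^{s_ki}2^{ki}=4^{-3\gamma i(l-k)}\,4^{s_li}2^{li}.$$
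In both cases (16) follows from $4^i\ge\lambda_0$.

The second consequence controls the missing set:
$$\int_M|u|\,\omega_k\lesssim\lambda_0^{-\gamma}\,\mathcal N_{k,i}(g).\tag{17}$$
Put $t=\lambda_04^{-i}\le1$. If $t<\lambda^{-1}$, then $\omega_k\le\lambda^{s_k}\le\lambda_0^{-1/2}4^{s_ki}$ everywhere, which suffices. Otherwise, (13) and (14) with $D=\lambda_0$ handle everything except the set $M\cap\{4^{-i}/\lambda_0<r_k\le t\}$. On this set $\omega_k\le\lambda_04^{s_ki}$. Since $2^{-i}\le\sqrt t$, condition (3) and the second inequality in (12) bound its contribution by a constant times
$$4^{id}\cdot\lambda_04^{s_ki}\cdot\lambda^{-\eta}t^{\,d-k/2}\,\mathcal C_i(g)\le\lambda_0^{d+1}\lambda^{-\eta}\,4^{s_ki}2^{ki}\,\mathcal C_i(g).$$
By (5), this proves (17).

*The low frequencies.* Let $\mathbf h$ be a tuple in $L^1$ with $\mathcal N(\mathbf h)<\infty$ whose sum $h$ vanishes outside $M$. We have the decomposition
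$$h=Sh+\sum_l\sum_{i\ge j_0}\Delta_i^2h_l,\qquad\text{with}\quad\sum_l\sum_{i\ge j_0}\|\Delta_ih_l\|_1\lesssim\lambda_0^{-1/2}\mathcal N(\mathbf h).\tag{18}$$
The kernel of $S$ is $O(\lambda_0^d(1+|z|)^{-d-1})$, so for $\omega\ge0$
$$\int|Sh|\,\omega\lesssim\lambda_0^d\,\|h\|_1\sup_z\int_{B(z,1)}\omega.$$
Taking $\omega=\mathbb 1_M$ and using (3) and (5) gives $\int_M|Sh|\le\frac12\|h\|_1$ for large $J$. Since $\|h\|_1=\int_M|h|$, it follows from (18) that
$$\|h\|_1\lesssim\lambda_0^{-1/2}\mathcal N(\mathbf h).\tag{19}$$
Next take $\omega=\mathbb 1_M\omega_k$, and split at $r_k=t$ with $t=\lambda_0^{-8d^2}$. By (3), (5) and (7), the integral of $\omega$ over a unit ball is $\lesssim t^\gamma+\lambda^{-\eta}/t\lesssim\lambda_0^{-d}$. Hence
$$\int_M|Sh|\,\omega_k\lesssim\|h\|_1.\tag{20}$$

*The joint concentration.* For such a tuple, $Q_k(h_k)\le Q_k(h)+\sum_{l\ne k}Q_k(h_l)$. For $l\ne k$, we apply (11) with $u=\Delta_jh_l$, followed by (16) and (18):
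$$Q_k(h_l)\lesssim L^{2d+2}\sum_{j\ge j_0}\int|\Delta_jh_l|\,(\omega_k+1)\lesssim L^{2d+2}\lambda_0^{-\gamma}\mathcal N(\mathbf h).$$
For the remaining term, we apply (11) with $u=h$ at each of the $O(J)=O(L)$ scales that carry clusters. Since $h$ vanishes outside $M$, estimates (16)–(20) give
$$Q_k(h)\lesssim L^{2d+3}\Big(\|h\|_1+\int_M|Sh|\,\omega_k+\sum_l\sum_{i\ge j_0}\int_M|\Delta_i^2h_l|\,\omega_k\Big)\lesssim L^{2d+3}\lambda_0^{-\gamma}\mathcal N(\mathbf h).$$
Thus $\kappa\lesssim L^{2d+3}\lambda_0^{-\gamma}$. By (5), $\kappa\le1/4$ for large $J$, uniformly in $M$.

Now (8) and (10) bound $\mathcal N(\mathbf x^\star-\mathbf x^0)$. Removing $e$ from the zeroth component costs at most $\mathcal N_0(e)$, and (19) bounds the error of the sum. $\square$

Letting the resolution increase recovers every singularity exactly. In particular, this applies to complete data, for which (3) is trivial.

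**Corollary 2.** *In Theorem 1, let $\hat\varphi=1$ on $B(0,4)$ and $e=0$. For each $J\ge J_0$, let $(x_k^{\star,J})_k$ solve (4) to within $2^{-J^2}$, for a missing set $M_J$ satisfying (3). Then $f_k^\star=\sum_{J\ge J_0}\Delta_J^2x_k^{\star,J}$ converges as a distribution, and*
$$f_k^\star-f_k\in C^\infty(\mathbb R^d)\qquad(0\le k\le d-1).$$

*Proof.* We have $\Delta_J^2x_k^0=\Delta_J^2f_k$. The sum $\sum_{J\ge J_0}\Delta_J^2f_k$ differs from $f_k$ by a band-limited, hence smooth, function. By Theorem 1, $\|\Delta_J^2(x_k^{\star,J}-f_k)\|_1$ is negligible. By Bernstein's inequality, so is the supremum of each derivative of this function. The series of errors therefore converges in $C^\infty$. $\square$

In a cellular network, sheets end at filaments and filaments end at points, so the densities jump. The same program handles such measures at a polynomial rate.

**Corollary 3.** *In Theorem 1, let each $f_k$ instead be a finite sum of measures $a\mu_U$ on $k$-patches, where $a$ is bounded, compactly supported in $U$ and of bounded variation. Assume (3), $e=0$ and $\tau\le1$. Then, for large $J$,*
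$$\|\Delta_J(x_k^\star-x_k^0)\|_1\lesssim\lambda^{-3/8}\qquad(0\le k\le d-1).$$

For comparison, if $f_k$ is the volume measure on a $k$-dimensional polytope and $\hat\varphi=1$ on $B(0,4)$, rescaling shows that $\|\Delta_Jx_k^0\|_1\asymp1$. The bound is then a relative error.

*Proof.* Mollifying each density in local coordinates gives functions $a_i$, supported in a fixed compact subset of $U$, which satisfy (9) at scale $i$ and $\|a-a_i\|_{L^1(\mu_U)}\lesssim2^{-i}$. Form $f_k'$ by replacing each $a\mu_U$ with $\sum_{i\ge0}\Delta_i^2(a_i\mu_U)$, and put $x_k'=\varphi_\lambda*f_k'$.

At scale $j$, only the terms with $|i-j|\le1$ contribute. The sparsity argument above used only (9) and the support condition, so $Q_k^c(x_k')$ is negligible. Moreover, for $j\ge j_0$,
$$\|\Delta_j(x_k^0-x_k')\|_1\lesssim2^{-j}\min(1,\lambda4^{-j}).$$
Thus $e'=\sum_k(x_k^0-x_k')$ satisfies $\mathcal N_0(e')\lesssim\lambda^{1/2}$. Applying (8) to the decomposition $x^0=\sum_kx_k'+e'$ gives $\mathcal N_k(x_k^\star-x_k')\lesssim\lambda^{1/2}$. Therefore $\|\Delta_J(x_k^\star-x_k^0)\|_1\lesssim\lambda^{1/2-s_k}+\lambda^{-1/2}$, and $s_k>7/8$. $\square$

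We finish with the size of the holes. Let $H\le\lambda^{-1/2-2\eta}$, and suppose $M$ stays a fixed distance from the $0$-patches. Then (3) holds for large $J$ in each of the following cases.

First, $M$ may be any union of balls of radius $H$ with $\lambda^{-1/2}$-separated centers. Let $k\ge1$. If $t\le\lambda^{-1/2}$, the set $B(z,\sqrt t)\cap\{r_k\le t\}$ meets $O((\lambda t)^{k/2})$ of the balls, each in volume $O(H^kt^{d-k})$. If $t>\lambda^{-1/2}$, it is covered by $O(t^{-k/2})$ balls of radius $t$, in each of which $M$ has density $O((\lambda^{1/2}H)^d)$.

Second, $M$ may be the $H$-neighborhood of a fixed hyperplane that is transversal to the closures of the patches. For $k\geq1$, slicing parallel to the hyperplane bounds the second volume in (3) by $O(Ht^{-1/2}\,t^{d-k/2})$.

In both cases $|M\cap B(z,1)|\lesssim\lambda^{-2\eta}$. This gives the first condition in (3), and also the second for $k=0$. The next result shows that the exponent $1/2$ cannot be lowered for this program in any positive dimension $k$.

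**Proposition 4.** *Let $1\le k\le d-1$, $0<\beta<1/2$, $H=\lambda^{-1/2+\beta}$ and $M=B(0,8H)$. Let $U=(\mathbb R^k\times\{0\})\cap B(0,3)$ and $f_k=\chi\mu_U$. Let the other components and $e$ vanish, and let $\hat\varphi=w$. For large $J$, every tuple solving (4) to within $\lambda^{-d}$ satisfies*
$$\mathcal N_k(x_k^\star-x_k^0)\gtrsim\lambda^{s_k}H^k,\qquad\mathcal N_0\Big(\sum_lx_l^\star-x^0\Big)\gtrsim\lambda^{s_k}H^k.$$

*Proof.* We show that it is cheaper to leave a gap. Put $\chi_H=\chi(\cdot/H)$ and $x'=\varphi_\lambda*((1-\chi_H)\chi\mu_U)$. The function $x''=x^0-\chi_{4H}(x^0-x')$ equals $x^0$ outside $M$. Every derivative of $x''-x'=(1-\chi_{4H})\,(\varphi_\lambda*(\chi_H\mu_U))$ is negligible in $L^1$, so $\mathcal N_k(x''-x')$ is negligible.

Only the scales $|j-J|\le1$ contribute to $\mathcal N_k(x')$. Let $\pi$ be the projection onto $\mathbb R^k\times\{0\}$. If $|\pi\theta|>3\cdot2^{-j}$, then $H|\pi\xi|\gtrsim\lambda^\beta$ on the frequency support of $\Delta_{j,\theta}$. There the Fourier transform of $(1-\chi_H)\chi\mu_U$ is negligible together with its derivatives, so $\|\Delta_{j,\theta}x'\|_1$ is negligible.

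For the $O(2^{j(d-1-k)})$ other directions, and for $\nu=j$, there is a $\nu$-localized kernel $K$ with
$$\Delta_\nu x'(y)-(1-\chi_H(y))\Delta_\nu x^0(y)=\int K(y-p)\big(\chi_H(y)-\chi_H(p)\big)\chi(p)\,d\mu_U(p).$$
Take absolute values, sum over $y$ and multiply by $V_\nu$. The points $|p|\le3H$ contribute $O(\lambda^{-\beta}H^k)$, since $|\chi_H(y)-\chi_H(p)|\lesssim\lambda^{-\beta}|A_\nu(y-p)|$. For the other points the integrand vanishes unless $|y-p|\ge H$, so they contribute a negligible amount. Hence
$$\mathcal N_k(x'')\le\mathcal N_k(x^0)-\lambda^{s_k}V_J\sum_{y\in\Gamma_J}\chi_H(y)|\Delta_Jx^0(y)|+O(\lambda^{s_k-\beta}H^k).$$

There are $\asymp(\lambda H)^k$ points $y\in\Gamma_J\cap U\cap B(0,H)$. Uniformly over them,
$$\lambda^{k-d}\Delta_Jx^0(y)\to(2\pi)^{k-d}\int_{\mathbb R^{d-k}}w(0,\zeta)^2\,d\zeta>0.$$
Thus $\mathcal N_k(x'')\le\mathcal N_k(x^0)-c\lambda^{s_k}H^k$ for some $c>0$. Since $\mathcal N_k(x_k^\star)\le\mathcal N_k(x'')+\lambda^{-d}$ and $\lambda^{-d}=o(\lambda^{s_k}H^k)$, the first inequality follows.

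Finally, $\mathbf x^\star$ also solves (4) to within $\lambda^{-d}$ for the complete data $\sum_lx_l^\star$. Theorem 1, with empty missing set and $e=\sum_lx_l^\star-x^0$, then gives the second inequality from the first. $\square$

These results are asymptotic, and the exponents $s_k$ and the cutoff $j_0$ were chosen to keep the proof short. We have not determined good weights at practical resolutions, nor treated missing sets of fixed positive density.
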